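\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\begin{document}

\title{Sharp Distribution-Dependent Forms of McDiarmid's Inequality via Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest tail that a function with bounded differences can have under a given product measure. Esposito, Vandenbroucque and Gastpar recently sharpened McDiarmid's inequality for additive functions. For general functions, the optimal exponent goes back to Alon, Boppana and Spencer. We improve the bound with this optimal exponent by an explicit square-root factor, for every product measure and with no additivity assumption. For moderate and large deviations, an additive function matches the new bound up to a constant. The gain is false for martingales whose increments obey the same constraints; we obtain it by applying the chain rule for KL divergence to a truncated function. For identically distributed coordinates, unit differences and deviations of order $n$, we also find the best asymptotic constant. It is the Bahadur--Rao constant of a Bernoulli sum.
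\end{abstract}

\section{Introduction}\noindent
Consider a function $f$ of independent random variables $X_1,\ldots,X_n$, no one of which can change its value by much. McDiarmid's inequality~\cite{mcdiarmid} gives $f$ a Gaussian tail that ignores the joint law $\mu$. Marton's transportation argument~\cite{marton}, combined with the refined Pinsker inequality of~\cite{ordentlich-weinberger}, makes the constant depend on $\mu$. Esposito, Vandenbroucque and Gastpar~\cite[Theorem 2]{evg} gained further by using R\'enyi divergence. Their theorem is confined to additive $f$. Since it proceeds through the moment-generating function, it also cannot go below the Chernoff bound.

Two lines of earlier work address these limitations separately. Alon, Boppana and Spencer~\cite{abs} identified the optimal exponent for all Lipschitz functions on a product of finite metric spaces; see~\cite{gozlan-leonard,yu} for general spaces. The resulting bound is $e^{L(\lambda)-\lambda t}$, where $L$ is the largest logarithmic moment-generating function (log-MGF) of a centred additive Lipschitz function. For sums, on the other hand, the Chernoff bound is known to miss a square-root factor~\cite{bahadur-rao,talagrand,fgl}. Bentkus~\cite{bentkus04,bentkus07} and Pinelis~\cite{pinelis} recovered such a factor for martingales and Lipschitz functions by comparison with a binomial or Gaussian variable. Their bounds have the exponent of that variable, which is optimal only for special $\mu$. Exact isoperimetric theorems such as Harper's~\cite{harper} likewise concern special spaces. We know of no earlier bound that has both the optimal exponent and the missing factor for a general product measure.

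Our main result, Theorem~\ref{thm:main}, is such a bound. If each coordinate changes $f$ by at most $b$, then
\[
 \mu\bigl(f-\E_\mu[f]\geq t\bigr)
 \leq\frac{e^{\lambda b}}{\sqrt{eL(\lambda)}}\,e^{L(\lambda)-\lambda t}.
\]
We first observe that no argument based only on the constraints on the martingale increments can prove this. We then truncate $f$ just below the threshold. After exponential tilting, the conditional law of each coordinate contains a component equal to the reference law, and this component yields a gain in each term of the chain rule. Theorem~\ref{thm:lower} shows that the outcome is sharp up to a factor depending only on $\lambda b$.

Finally, for i.i.d.\ coordinates with an arbitrary law and for unit differences, Theorem~\ref{thm:exact} gives the best possible constant for deviations of order $n$. In the Bernoulli setting of~\cite{evg}, it says that every function with bounded differences obeys the asymptotic formula for the binomial tail as an upper bound.

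\section{Preliminaries}
\subsection{Notation and function classes}\noindent
We write $D(\rho\Vert\eta)$ for KL divergence, in nats. For a bounded function $g$ on a space with probability measure $\eta$, put
\[
 K_g(\lambda)=\log\E_\eta\bigl[e^{\lambda(g-\E_\eta[g])}\bigr].
\]
The \emph{tilt} of $\eta$ by $\lambda g$ is the probability measure $\eta_{\lambda g}$ with density proportional to $e^{\lambda g}$. For $\rho\ll\eta$, the Gibbs variational principle reads
\begin{equation}
 \lambda\bigl(\E_\rho[g]-\E_\eta[g]\bigr)-D(\rho\Vert\eta)\leq K_g(\lambda),
 \label{eq:gibbs}
\end{equation}
with equality at $\rho=\eta_{\lambda g}$. The definitions also give
\begin{equation}
 D(\eta\Vert\eta_{\lambda g})=K_g(\lambda).
 \label{eq:reverse}
\end{equation}

Throughout, $\mu=\mu_1\otimes\cdots\otimes\mu_n$ is a product probability measure on $\mathcal X^n$, and $d_i:\mathcal X^2\to[0,b]$ are arbitrary functions, not necessarily symmetric. Let $\F$ be the class of measurable $f$ such that
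\begin{equation}
 f(x^n)-f(y^n)\leq d_i(x_i,y_i)
 \label{eq:class}
\end{equation}
whenever $x^n$ and $y^n$ agree outside coordinate $i$. McDiarmid's condition is the case $d_i(x,y)=c_i\1_{\{x\neq y\}}$. Let $\F_i$ consist of the measurable $g:\mathcal X\to\mathbb R$ with $g(x)-g(y)\leq d_i(x,y)$. With $K_g$ computed under $\mu_i$, define
\begin{gather*}
 L_i(\lambda)=\sup_{g\in\F_i}K_g(\lambda),\qquad L=\sum_{i=1}^nL_i,\\
 I(t)=\sup_{\lambda\geq0}\{\lambda t-L(\lambda)\}.
\end{gather*}
The quantity we wish to determine is
\[
 T(t)=\sup_{f\in\F}\mu\bigl(f-\E_\mu[f]\geq t\bigr).
\]

By the \emph{i.i.d.\ Hamming case} we mean $\mu_i=P$ and $d_i(x,y)=\1_{\{x\neq y\}}$ for all $i$. The set $\mathcal P$ of values $P(B)$, with $B$ measurable, is compact~\cite{halmos}. Put
\[
 k_p(\lambda)=\log(1-p+pe^\lambda)-p\lambda,\qquad
 q(p)=\frac{pe^\lambda}{1-p+pe^\lambda},
\]
so that $k_p'(\lambda)=q(p)-p$ and $k_p''(\lambda)=q(p)(1-q(p))$. Comparing second derivatives shows that $k_p(\lambda)>k_{1-p}(\lambda)$ for $0<p<1/2$ and $\lambda>0$. Up to an additive constant, each $g\in\F_i$ is an average of indicators of its level sets, and $K_g$ is convex in $g$. Hence, in this case,
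\begin{equation}
 L(\lambda)=n\ell(\lambda),\qquad \ell(\lambda)=\max_{p\in\mathcal P}k_p(\lambda).
 \label{eq:ell}
\end{equation}

\subsection{The optimal exponent via KL}\noindent
We review the bound of~\cite{abs,gozlan-leonard}, using the chain rule as in~\cite{marton}. For $f\in\F$, let
\[
 g_i(x^{i-1},x_i)=\E_\mu[f\mid x^i]-\E_\mu[f\mid x^{i-1}]
\]
be its martingale increments, defined by integrating out the remaining coordinates. Each $g_i(x^{i-1},\cdot)$ is a centred element of $\F_i$. Let $\nu=\mu_{\lambda f}$, and let $\nu_i$ be the conditional law of coordinate $i$ given $x^{i-1}$ under $\nu$. The equality case of \eqref{eq:gibbs} and the chain rule yield
\begin{equation}
 K_f(\lambda)=\sum_{i=1}^n\E_\nu\bigl[\lambda\E_{\nu_i}[g_i]-D(\nu_i\Vert\mu_i)\bigr].
 \label{eq:chain}
\end{equation}
By \eqref{eq:gibbs}, the $i$th term is at most $L_i(\lambda)$. Thus $K_f\leq L$, and
\begin{equation}
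 T(t)\leq e^{L(\lambda)-\lambda t}\qquad(\lambda\geq0).
 \label{eq:chernoff}
\end{equation}
Additive functions approach equality in $K_f(\lambda)\leq L(\lambda)$. No estimate of the log-MGF, whichever divergence it uses, can therefore improve on $T(t)\leq e^{-I(t)}$ through the exponential Markov inequality.

\section{An Obstruction for Martingales}\noindent
The derivation of \eqref{eq:chernoff} uses only that the increments are centred elements of $\F_i$. The next example shows that this information does not produce any vanishing prefactor. Two different increments have the same log-MGF at the optimal $\lambda$, and a martingale can switch between them so as to stay near the threshold.

\begin{proposition}\label{prop:obstruction}
Consider the i.i.d.\ Hamming case with $P$ uniform on four points. There is $c>0$ such that, for all large $n$, some sum $M_n=\sum_{i=1}^n g_i(x^{i-1},x_i)$ with every $g_i(x^{i-1},\cdot)\in\F_i$ centred satisfies
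\[
 \mu(M_n\geq 3n/8)\geq c\,e^{-I(3n/8)}.
\]
\end{proposition}

\begin{proof}
With $y=e^{\lambda/4}$,
\[
 e^{k_{1/4}(\lambda)}-e^{k_{1/2}(\lambda)}=\frac{(y-1)^2(y^3-y-2)}{4y^2}.
\]
Take the root $y=1.521\ldots$ of the cubic. Then $k_{1/4}(\lambda)=k_{1/2}(\lambda)=\ell(\lambda)$, while $k_{1/4}'(\lambda)=0.391\ldots$ and $k_{1/2}'(\lambda)=0.342\ldots$. Since $3/8$ lies between these slopes, $\lambda$ attains $I(3n/8)$.

For $R>0$ let $Y_i=M_i-3i/8-R$. Let $g_i$ be the centred indicator of one point if $Y_{i-1}\leq0$, and of two points otherwise. Under the probability measure $\dd Q=e^{\lambda M_n-n\ell(\lambda)}\dd\mu$, the steps of $Y$ lie in $[-1,1]$ and have conditional mean at least $0.01$ towards zero. A second-order expansion, used when $|Y_{i-1}|\geq1$, gives absolute constants $\kappa>0$ and $r<1$ with
\[
 \E_Q\bigl[e^{\kappa|Y_i|}\bigr]\leq r\,\E_Q\bigl[e^{\kappa|Y_{i-1}|}\bigr]+e^{2\kappa}.
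\]
So $\limsup_n\E_Q[e^{\kappa|Y_n|}]\leq e^{2\kappa}/(1-r)$ for every $R$. For a large fixed $R$, eventually $Q(|Y_n|\leq R)\geq1/2$. Changing measure proves the claim with $c=e^{-2\lambda R}/2$.
\end{proof}

\section{General Functions}\noindent
A function in $\F$ has a property that a general martingale lacks. If $f(x^n)\geq t$, then $\min\{f,t-b\}$ is constant on every coordinate line through $x^n$. To exploit this, we first improve \eqref{eq:gibbs} for a single coordinate.

\subsection{A variational inequality for mixtures}\noindent
The next result measures what is lost when a tilt is mixed with its reference measure.

\begin{proposition}\label{prop:mixture}
Let $\lambda>0$ and $g,r\in\F_i$, and let $\rho$ be the tilt of $\mu_i$ by $\lambda r$. If $\eta=a\mu_i+(1-a)\rho$ with $a\in[0,1]$, then
\begin{equation}
 \lambda\bigl(\E_\eta[g]-\E_{\mu_i}[g]\bigr)-D(\eta\Vert\mu_i)
 \leq\Bigl(1-\frac{a^2}{2}\Bigr)L_i(\lambda).
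 \label{eq:mixture}
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi(x)=(1+x)\log(1+x)-x$. The ratio
\[
 \frac{\varphi(x)}{x^2}=\int_0^1\frac{1-s}{1+sx}\,\dd s
\]
decreases on $[-1,\infty)$, and equals $1$ at $x=-1$ and $1/2$ at $x=0$. Treating $x\geq0$ and $x<0$ separately gives $\varphi(ax)\geq a^2\varphi(x)/2$. Take $x=\dd\mu_i/\dd\rho-1$ and integrate against $\rho$:
\begin{equation}
 D(\eta\Vert\rho)\geq\frac{a^2}{2}D(\mu_i\Vert\rho).
 \label{eq:skew}
\end{equation}
Next,
\begin{align*}
 D(\eta\Vert\mu_i)
 &=D(\eta\Vert\rho)+\E_\eta\Bigl[\log\frac{\dd\rho}{\dd\mu_i}\Bigr]\\
 &=D(\eta\Vert\rho)-aD(\mu_i\Vert\rho)+(1-a)D(\rho\Vert\mu_i).
\end{align*}
By this identity and \eqref{eq:skew}, the left-hand side of \eqref{eq:mixture} is at most
\begin{multline*}
 (1-a)\Bigl[\lambda\bigl(\E_\rho[g]-\E_{\mu_i}[g]\bigr)-D(\rho\Vert\mu_i)\Bigr]\\
 +\Bigl(a-\frac{a^2}{2}\Bigr)D(\mu_i\Vert\rho).
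\end{multline*}
The square bracket is at most $L_i(\lambda)$ by \eqref{eq:gibbs}, and $D(\mu_i\Vert\rho)=K_r(\lambda)\leq L_i(\lambda)$ by \eqref{eq:reverse}.
\end{proof}

\subsection{Concentration via truncation}\noindent
We now insert Proposition~\ref{prop:mixture} into \eqref{eq:chain}. Any upper bound on $L$ may be used in place of $L$ itself.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, and let $\Lambda>0$ satisfy $\Lambda\geq L(\lambda)$. For every $f\in\F$ and every real $t$,
\begin{equation}
 \mu\bigl(f-\E_\mu[f]\geq t\bigr)
 \leq\min\Bigl\{1,\frac{e^{\lambda b}}{\sqrt{e\Lambda}}\Bigr\}\,e^{\Lambda-\lambda t}.
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The first term of the minimum is \eqref{eq:chernoff}. For the second, assume $\E_\mu[f]=0$ and set
\[
 A=\{f\geq t\},\qquad h=\min\{f,t-b\},\qquad \nu=\mu_{\lambda h}.
\]
Since $d_i\geq0$, we have $h\in\F$. Also $\E_\mu[h]\leq0$.

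Fix $i$, and let $A_i$ be the set of $x^n$ for which
\[
 \mu_i\bigl\{z:(x^{i-1},z,x_{i+1}^n)\in A\bigr\}>0.
\]
Membership of $A_i$ does not depend on $x_i$. By Fubini's theorem, $A_i$ is measurable and contains $A$ up to a null set. By \eqref{eq:class}, $h=t-b$ everywhere on $A_i$.

Given $x^{i-1}$, the conditional law $\nu_i$ has $\mu_i$-density proportional to
\[
 z\longmapsto\int e^{\lambda h(x^{i-1},z,y)}\,\dd(\mu_{i+1}\otimes\cdots\otimes\mu_n)(y).
\]
Split the range of $y$ according to whether $(x^{i-1},z,y)\in A_i$; the split is the same for all $z$. The integral over the first part is constant in $z$. The integral over the second part either vanishes identically or equals $e^{\lambda r(z)}$ with $r\in\F_i$, because
\[
 e^{\lambda h(x^{i-1},z,y)}\leq e^{\lambda d_i(z,z')}e^{\lambda h(x^{i-1},z',y)}
\]
for every $y$. Thus $\nu_i$ is a mixture of the kind in Proposition~\ref{prop:mixture}, with weight $a_i=\nu(A_i\mid x^{i-1})$ on $\mu_i$.

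Put $a=\nu(A)$. Jensen's inequality gives $\E_\nu[a_i^2]\geq\nu(A_i)^2\geq a^2$. Applying \eqref{eq:chain} to $h$ and \eqref{eq:mixture} to each term, we get
\[
 K_h(\lambda)\leq\Bigl(1-\frac{a^2}{2}\Bigr)L(\lambda)\leq\Bigl(1-\frac{a^2}{2}\Bigr)\Lambda.
\]
On $A$, the density $\dd\nu/\dd\mu$ is at least $e^{\lambda(t-b)-K_h(\lambda)}$. Therefore
\[
 \mu(A)\leq a\,e^{-\Lambda a^2/2}\,e^{\Lambda-\lambda(t-b)}.
\]
The maximum of $ae^{-\Lambda a^2/2}$ over $a\geq0$ is $1/\sqrt{e\Lambda}$.
\end{proof}

To compare with~\cite{evg}, let $S=\sum_if_i(x_i)$, where each $f_i$ has oscillation at most $b$ and $S$ is not almost surely constant. Theorem 2 of~\cite{evg} states that, for $0<\alpha<1$ and $\lambda>0$,
\[
 K_S(\lambda)\leq\Lambda_\alpha:=\frac{C_\alpha\lambda^2}{2}-E_\alpha(\lambda),
\]
and deduces the tail bound $e^{\Lambda_\alpha-\lambda t}$ for $S$. Here $C_\alpha$ is the sum of the optimal coordinatewise R\'enyi transport constants, and $E_\alpha(\lambda)$ is the gap between the KL and R\'enyi divergences of $\mu_{\lambda S}$ from $\mu$.

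\begin{corollary}\label{cor:evg}
Let $f=\Psi(f_1(x_1),\ldots,f_n(x_n))$, where $\Psi$ is nondecreasing and $1$-Lipschitz in each argument. Then \eqref{eq:main} holds with $\Lambda=K_S(\lambda)$, and also with $\Lambda=\Lambda_\alpha$.
\end{corollary}

\begin{proof}
Take $d_i(x,y)=(f_i(x)-f_i(y))_+$, so that $f\in\F$. If $g\in\F_i$, then $g$ and $r=f_i-g$ are both nondecreasing functions of $f_i$. Let $\rho$ be the tilt of $\mu_i$ by $\lambda g$. Jensen's inequality and Chebyshev's association inequality give
\[
 K_{f_i}(\lambda)-K_g(\lambda)\geq\lambda\bigl(\E_\rho[r]-\E_{\mu_i}[r]\bigr)\geq0.
\]
Hence $L=K_S$, and Theorem~\ref{thm:main} applies.
\end{proof}

The choice $f=S$ recovers the tail bound of~\cite{evg} with an additional factor. For identically distributed summands and fixed $\lambda$, this factor is of order $n^{-1/2}$.

\subsection{A matching lower bound}\noindent
The classical combination of tilting and normal approximation, as in~\cite{bahadur-rao,fgl}, shows that no further factor is missing.

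\begin{theorem}\label{thm:lower}
Suppose that $\lambda>0$ attains $I(t)$. Put $\beta=\lambda b$ and assume $L(\lambda)\geq1+e^\beta(1+11\beta)^2$. Then
\begin{equation}
 \frac{e^{-11\beta}}{53}\,\frac{e^{-I(t)}}{\sqrt{L(\lambda)}}
 \leq T(t)\leq
 e^{\beta-1/2}\,\frac{e^{-I(t)}}{\sqrt{L(\lambda)}}.
 \label{eq:two-sided}
\end{equation}
The lower bound holds for an additive function in $\F$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, we first find a centred additive $G\in\F$ with
\begin{equation}
 K_G(\lambda)\geq L(\lambda)-1,\qquad |K_G'(\lambda)-t|\leq b.
 \label{eq:choice}
\end{equation}
For $g\in\F_i$, the derivatives of $K_g$ are cumulants under a tilt. On $[0,\infty)$ they therefore satisfy
\begin{equation}
 0\leq K_g'\leq b,\qquad 0\leq K_g''\leq b^2,\qquad |K_g'''|\leq bK_g''.
 \label{eq:cumulants}
\end{equation}
For small $\varepsilon>0$, choose centred $g_i^\pm\in\F_i$ whose log-MGFs at $\lambda\pm\varepsilon$ are within $\varepsilon^2$ of $L_i(\lambda\pm\varepsilon)$. By \eqref{eq:cumulants}, their log-MGFs at $\lambda$ are within $O(\varepsilon)$ of $L_i(\lambda)$. Optimality of $\lambda$ gives $L(\lambda\pm\varepsilon)-L(\lambda)\geq\pm\varepsilon t$, so $G^\pm=\sum_ig_i^\pm$ satisfy
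\[
 K_{G^\pm}(\lambda\pm\varepsilon)-K_{G^\pm}(\lambda)\geq\pm\varepsilon t-n\varepsilon^2.
\]
As $\varepsilon\to0$ with $n$ fixed, it follows that $K_{G^-}'(\lambda)\leq t+O(\varepsilon)$ and $K_{G^+}'(\lambda)\geq t-O(\varepsilon)$. Replace $g_i^-$ by $g_i^+$ one index at a time. Each step moves the derivative by at most $b$, so for small $\varepsilon$ one of the sums encountered satisfies \eqref{eq:choice}.

Let $\nu=\mu_{\lambda G}$ and $\sigma^2=K_G''(\lambda)$. By \eqref{eq:cumulants}, $K_G''$ lies between $e^{-\beta}\sigma^2$ and $e^\beta\sigma^2$ on $[0,\lambda]$. Integrating twice gives
\[
 2e^{-\beta}\bigl(L(\lambda)-1\bigr)\leq\lambda^2\sigma^2\leq2e^\beta L(\lambda).
\]
In particular, $\sigma\geq w+b$ for $w=10b+1/\lambda$. Under $\nu$, the summands of $G$ are independent, and their third absolute central moments add up to at most $b\sigma^2$. By the Berry--Esseen theorem, whose constant is below one~\cite{shevtsova}, the distribution function of $G$ is uniformly within $b/\sigma$ of the normal one with the same mean and variance. The standard normal density exceeds $1/5$ on $[-1,1]$, so
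\[
 \nu(t\leq G\leq t+w)\geq\frac{w}{5\sigma}-\frac{2b}{\sigma}=\frac{1}{5\lambda\sigma}.
\]
Returning to $\mu$,
\[
 \mu(G\geq t)\geq\frac{e^{K_G(\lambda)-\lambda(t+w)}}{5\lambda\sigma}
 \geq\frac{e^{-2-10\beta}\,e^{-I(t)}}{5\sqrt{2e^\beta L(\lambda)}}.
\]
Since $5\sqrt2\,e^2<53$, this proves \eqref{eq:two-sided}.
\end{proof}

\begin{remark}
Suppose that $(\mu_i,d_i)$ does not depend on $i$ or $n$, and fix $0<u<\lim_{\lambda\to\infty}L_1(\lambda)/\lambda$. For $0<t\leq nu$ the optimal $\lambda$ stays bounded, so $L(\lambda)$ is of order $n\lambda^2$. Hoeffding's lemma gives $\lambda t\geq I(t)\geq2t^2/(nb^2)$. Theorem~\ref{thm:lower} thus applies, with uniform constants, on the whole range $C\sqrt n\leq t\leq nu$ for a suitable $C$. On this range, no function in $\F$ has a tail exceeding a constant times the largest additive tail at the same threshold.
\end{remark}

\section{Bernoulli Sums and the Exact Constant}\noindent
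We now work in the i.i.d.\ Hamming case and write $T_n$ for $T$. Fix $u$ with $0<u<1-\inf(\mathcal P\setminus\{0\})$. The function $\lambda u-\ell(\lambda)$ is positive for small $\lambda>0$ and tends to $-\infty$, so it has a maximiser $\lambda>0$. We fix this $\lambda$ and write $\ell$ and $k_p$ for the values there.

The map $p\mapsto k_p$ is strictly concave and vanishes at $0$ and $1$. It therefore has at most two maximisers $p_-\leq p_+$ on $\mathcal P$, both in $(0,1)$. Put $q_\pm=q(p_\pm)$. By Danskin's theorem~\cite{danskin}, the one-sided derivatives of $\ell(\cdot)$ at $\lambda$ are the smaller and the larger of the numbers $q_\pm-p_\pm$. Hence some $\theta\in[0,1]$ satisfies
\begin{equation}
 u=\theta(q_--p_-)+(1-\theta)(q_+-p_+).
 \label{eq:theta}
\end{equation}
Let $v>0$ be the minimum, over such $\theta$, of
\begin{equation}
 \theta q_-(1-q_-)+(1-\theta)q_+(1-q_+).
 \label{eq:v}
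\end{equation}
If the maximiser $p$ is unique, then simply $v=(p+u)(1-p-u)$.

\begin{theorem}\label{thm:exact}
For every sequence $t_n$ with $t_n/n\to u$,
\begin{equation}
 T_n(t_n)\leq\bigl(1+o(1)\bigr)\frac{e^{n\ell-\lambda t_n}}{(1-e^{-\lambda})\sqrt{2\pi nv}}.
 \label{eq:exact}
\end{equation}
There are thresholds $t_n\in[nu,nu+1)$ at which a sum of independent indicators attains asymptotic equality.
\end{theorem}

The proof needs to know that an increment with nearly maximal log-MGF is close to a centred indicator, with an error linear in the deficit.

\begin{proposition}\label{prop:rigidity}
Let $g\in\F_i$ be centred, and let $\delta=\ell-K_g(\lambda)$. Then
\[
 \inf_{s\in\mathbb Q}\E_P\bigl|g-\1_{\{g>s\}}+P(g>s)\bigr|\leq16\lambda^{-2}e^{\lambda}\delta.
\]
\end{proposition}

\begin{proof}
Let $G_s=\1_{\{g>s\}}-P(g>s)$ and $J=[\inf g,1+\inf g]$, so that $g=\int_JG_s\,\dd s$. For $r\in[0,1]$, the second derivative of $r\mapsto K_{g+r(G_s-g)}(\lambda)$ is $\lambda^2$ times the variance of $G_s-g$ under a tilt whose density is at least $e^{-\lambda}$. It is thus at least $\lambda^2e^{-\lambda}\Var_P(G_s-g)$. The first derivative at $r=0$ is linear in $G_s-g$ and integrates to zero over $J$. Since $K_{G_s}(\lambda)\leq\ell$, Taylor's formula gives
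\[
 \delta\geq\frac{\lambda^2e^{-\lambda}}{2}\int_J\Var_P(G_s-g)\,\dd s.
\]
Let $R=|g(X)-g(X')|$ with $X,X'$ independent of law $P$. The integral equals
\[
 \int_J\Var_P(G_s)\,\dd s-\Var_P(g)=\tfrac12\E[R(1-R)],
\]
and $R(1-R)\geq\frac12\dist(R,\mathbb Z)$. Some $x'$ therefore satisfies
\[
 \E_P\bigl[\dist(g-g(x'),\mathbb Z)\bigr]\leq8\lambda^{-2}e^\lambda\delta.
\]
The rounding $\lfloor g-g(x')+1/2\rfloor$ takes at most two consecutive values, so it equals a constant plus $\1_{\{g\geq s\}}$ for some real $s$. Centring at most doubles an $L^1$ norm, and $\1_{\{g>s'\}}\to\1_{\{g\geq s\}}$ as rationals $s'$ increase strictly to $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $0<\varepsilon<v/2$ and an arbitrary sequence of centred functions $f\in\F$, one for each $n$. Constants in $O(\cdot)$ depend only on $P$, $u$ and $\varepsilon$. As before, put $A=\{f\geq t_n\}$ and $h=\min\{f,t_n-1\}$. On $A$, the function $h-\E_\mu[h]$ equals a constant $\tau\geq t_n-1$. For those $n$ with $\tau>t_n+\sqrt n$, applying \eqref{eq:chernoff} to $h$ already gives a bound smaller than \eqref{eq:exact}. We may thus assume $\tau=nu+o(n)$.

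\emph{Change of measure.}
Let $g_i$ be the martingale increments of $h$. Put
\[
 \delta_i=\ell-K_{g_i(x^{i-1},\cdot)}(\lambda)\geq0,\qquad\Delta=\sum_i\delta_i.
\]
Let $Q$ be the probability measure under which $x_i$, given $x^{i-1}$, follows the tilt of $P$ by $\lambda g_i(x^{i-1},\cdot)$. With $W=e^{\lambda(h-\E_\mu[h])-n\ell}$,
\begin{equation}
 W\,\dd\mu=e^{-\Delta}\,\dd Q.
 \label{eq:WQ}
\end{equation}
For each $x^{i-1}$, take the first rational $s$, in a fixed enumeration, that comes within $1/n$ of the bound in Proposition~\ref{prop:rigidity}. Let $B_i=\{z:g_i(x^{i-1},z)>s\}$, and define
\begin{gather*}
 Z_i=\1_{B_i}(x_i),\qquad p_i=P(B_i),\qquad q_i=q(p_i),\\
 r_i=\E_Q[Z_i\mid x^{i-1}],\qquad m_i=\E_Q[g_i\mid x^{i-1}].
\end{gather*}
On functions bounded by one, the log-MGF, the tilted density and the tilted mean are Lipschitz with respect to the $L^1(P)$ norm. Consequently,
\begin{equation}
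 |r_i-q_i|+|m_i-(q_i-p_i)|+(\ell-k_{p_i})=O\Bigl(\delta_i+\frac1n\Bigr).
 \label{eq:close}
\end{equation}

\emph{Conditional variances.}
By \eqref{eq:theta} and \eqref{eq:v}, there is a real $\gamma$ with $q_\pm(1-q_\pm)\geq v+\gamma(q_\pm-p_\pm-u)$. Indeed, one interpolates linearly if the two numbers $q_\pm-p_\pm$ differ, and takes $\gamma=0$ otherwise. Outside any neighbourhood of $\{p_-,p_+\}$, the deficit $\ell-k_p$ is bounded away from zero on the compact set $\mathcal P$. Hence there is $C$ such that, for all $p\in\mathcal P$,
\[
 q(p)(1-q(p))\geq v-\varepsilon+\gamma(q(p)-p-u)-C(\ell-k_p).
\]
Writing $v_i=r_i(1-r_i)$ and using \eqref{eq:close}, we obtain
\begin{equation}
 \sum_iv_i\geq n(v-\varepsilon)+\gamma\Bigl(\sum_im_i-nu\Bigr)-O(\Delta+1).
 \label{eq:variance}
\end{equation}
Set $V=n(v-2\varepsilon)$, and let $\chi_i$ be the indicator of $\sum_{j<i}v_j<V$. Like $B_i$, it depends only on $x^{i-1}$.

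\emph{Comparison along a coordinate.}
Freeze all coordinates except the $i$th. Since $h$ has unit differences and is constant on coordinate lines that meet $A$, any two values $z,z'$ of that coordinate satisfy
\[
 e^\lambda W(z')\geq W(z)\bigl(1+(e^\lambda-1)\1_A(z)\bigr).
\]
Integrate over $z\in B_i$ and $z'\notin B_i$, and divide by $1-p_i+p_ie^\lambda$:
\begin{multline*}
 q_i\,\E_P[W(1-Z_i)]\\
 \geq(1-q_i)\,\E_P\bigl[WZ_i\bigl(1+(e^\lambda-1)\1_A\bigr)\bigr].
\end{multline*}
Note that $q_i(1-Z_i)-(1-q_i)Z_i=q_i-Z_i$. Multiply by $\chi_i$, integrate over the other coordinates and sum over $i$. With $N=\sum_i\chi_i(1-q_i)Z_i\geq0$, this gives
\begin{equation}
 (e^\lambda-1)\,\E_\mu[W\1_AN]\leq\E_\mu\Bigl[W\sum_i\chi_i(q_i-Z_i)\Bigr].
 \label{eq:key}
\end{equation}

\emph{The right-hand side of \eqref{eq:key}.}
Let $M=\sum_i\chi_i(r_i-Z_i)$. By \eqref{eq:WQ}, \eqref{eq:close} and $(\Delta+1)e^{-\Delta}\leq1$, the right-hand side is at most $\E_Q[M_+]+O(1)$. Under $Q$, $M$ is a martingale sum with increments bounded by one and total conditional variance $\sum_i\chi_iv_i\leq V+1$. Append independent fair signs until the total conditional variance lies in $[V,V+1]$, and call the result $M'$. By Jensen's inequality, $\E_Q[M_+]\leq\E[M'_+]$. The increments of $M'/\sqrt V$ tend to zero uniformly and their conditional variances add up to $1+o(1)$. The martingale central limit theorem~\cite[Corollary 3.1 and the remarks following it]{hall-heyde} shows that $M'/\sqrt V$ is asymptotically standard normal. It is also bounded in $L^2$, so the right-hand side of \eqref{eq:key} is at most $(1+o(1))\sqrt{V/(2\pi)}$.

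\emph{The left-hand side of \eqref{eq:key}.}
Let $H$ be the event that each of
\[
 \Delta,\qquad\Bigl|\sum_i(g_i-m_i)\Bigr|,\qquad
 \Bigl|\sum_i\chi_i(1-q_i)(Z_i-r_i)\Bigr|
\]
is at most $n^{2/3}$. By \eqref{eq:WQ} and the Azuma--Hoeffding inequality under $Q$,
\[
 \E_\mu[W\1_{H^c}]\leq e^{-n^{2/3}}+4e^{-n^{1/3}/2}=o(n^{-1/2}).
\]
On $A\cap H$ we have $\sum_ig_i=\tau$, so $\sum_im_i=nu+o(n)$. For large $n$, \eqref{eq:variance} then gives $\sum_iv_i\geq V$, and hence $\sum_i\chi_iv_i\geq V$. By \eqref{eq:close}, $N\geq V-o(n)$ uniformly on $A\cap H$.

Substituting both estimates in \eqref{eq:key} gives
\[
 (e^\lambda-1)\,\E_\mu[W\1_A]\leq\frac{1+o(1)}{\sqrt{2\pi V}}.
\]
On $A$ we have $W\geq e^{\lambda(t_n-1)-n\ell}$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:exact}.

\emph{Equality.}
Take $\theta$ attaining $v$. Let $S$ be a sum of indicators, one for each coordinate, of which $\lfloor\theta n\rfloor$ have mean $p_-$ and the rest have mean $p_+$. Choose $t_n\in[nu,nu+1)$ so that $j_n=\E_\mu[S]+t_n$ is an integer. With $\nu=\mu_{\lambda S}$,
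\[
 \mu(S\geq j_n)=e^{n\ell-\lambda t_n}\sum_{j\geq0}e^{-\lambda j}\nu(S=j_n+j).
\]
Under $\nu$, $S$ is a sum of two independent binomials, with mean $j_n+O(1)$ and variance $nv+O(1)$. By the local limit theorem~\cite[Chapter VII]{petrov}, $\sqrt{2\pi nv}\,\nu(S=j_n+j)$ is bounded uniformly in $n$ and $j$, and tends to one for each fixed $j$. Dominated convergence concludes the proof, as in~\cite{bahadur-rao}.
\end{proof}

\begin{example}\label{ex:bernoulli}
Let $P=\Ber(p)$ with $0<p\leq1/2$, let $0<u<1-p$, and put $q=p+u$. Then $\ell=k_p$ and $1-e^{-\lambda}=u/(q(1-p))$. Writing $d(q\Vert p)$ for binary KL divergence, Theorem~\ref{thm:exact} becomes
\[
 T_n(nu)\leq\bigl(1+o(1)\bigr)\frac{1-p}{u}\sqrt{\frac{q}{2\pi n(1-q)}}\;e^{-nd(q\Vert p)}.
\]
The sum $\sum_iX_i$ attains this along any sequence on which $nq$ is an integer. For this particular $P$, the binomial comparison of~\cite{bentkus04} has the right exponent too, but carries a factor $e^2/2$.

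Take $p=0.1$ and $u=0.4$, one of the cases plotted in~\cite{evg}. The bound obtained there applies to the sum and lies above the Chernoff bound $(3/5)^n$. For every function with unit differences, Theorem~\ref{thm:main} with $\lambda=\log9$ gives $9n^{-1/2}(3/5)^n$ for all $n$. Theorem~\ref{thm:exact} lowers the constant $9$ asymptotically to the optimal value $9/(4\sqrt{2\pi})\approx0.898$.
\end{example}

\begin{remark}
Some exponential dependence on $\lambda b$ in \eqref{eq:main} is necessary. For $p=1/2$ we have $v\leq e^{-\lambda}$, so the sharp prefactor in \eqref{eq:exact}, multiplied by $\sqrt{L(\lambda)}$, grows faster than $e^{\lambda/2}$ as $\lambda\to\infty$. We have not determined the exact constant for general $d_i$, nor at thresholds between the lattice points used in Theorem~\ref{thm:exact}.
\end{remark}

\end{document}
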